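# Exact Stability Regions of Variable Step-Size LMS Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a single tap filter with independent Gaussian data, Gelfand, Wei, and Krogmeier found the step-size intervals on which all variable step-size LMS (VSLMS) algorithms have mean-square bounded weights. For several taps they obtained inner and outer bounds. We determine these stability regions for every filter length and every input covariance. For prior step-sizes, which use only past data, the region equals that of fixed step-size LMS, as they conjectured. For posterior step-sizes, which may also use the current data, stability holds if and only if the eigenvalue of a nonlinear operator is less than one. The same eigenvalue gives the exact regions for a family of classes between prior and posterior.

We also give a closed-form sufficient condition for posterior stability. It is necessary if and only if the input is white. For colored input it is asymptotically exact as the step-size interval widens, uniformly in the filter length and the covariance, and as the effective rank of the input grows. Finally, we find the sharp exponent of its error and the exact small step-size asymptotics of the posterior boundary.

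**Index Terms**—Adaptive filtering, extremal norm, mean-square stability, variable step-size.

## I. INTRODUCTION

A VSLMS algorithm updates a vector of $d$ weights by

$$w(k+1)=w(k)+\alpha_ke_kx(k),\qquad 0<a\le\alpha_k\le b, \tag{1}$$

where $x(k)$ is the regressor, $e_k$ is the error, and $\alpha_k$ is computed from the data. The rule is called *prior* if it uses only data before time $k$, as in [9]. It is called *posterior* if it may also use $x(k)$ and $e_k$, as in [10]. A designer needs to know which limits $(a,b)$ guarantee mean-square (MS) bounded weights whatever the rule.

Gelfand, Wei, and Krogmeier [6] posed this problem for independent Gaussian regressors and solved it for $d=1$. For $d>1$, their Theorems 3 and 4 give an inner bound on the prior region and inner and outer bounds on the posterior region. They conjectured that the prior region is that of fixed step-size LMS. They also proposed studying classes of rules indexed by the strength of the dependence on the current data.

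In this paper, we prove the conjecture (Theorem 1) and give a necessary and sufficient condition for the posterior class and for a family of intermediate classes (Theorem 2). Theorems 3 and 4 make the condition explicit, exactly for white input and asymptotically for colored input. The gain is largest for long filters. The posterior inner bound of [6] covers a fraction $O(1/d)$ of the fixed step-size region, while the true fraction tends to one as the effective rank of the input grows.

### A. Some Comments on Earlier Work and Methods

The exact threshold for a fixed step-size is classical [5], [8]; see [11], [13] for recent versions for stochastic gradient descent. For data-normalized filters, whose step-size is a given function of the current regressor, Al-Naffouri and Sayed [1] derive a linear state-space model from an energy identity. Analyses of error-driven rules commonly treat the step-size as independent of other quantities in the recursion [4], [9], [10]. We know of no later improvement of the class-wide bounds of [6].

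Our starting point is the device used in [6] for one tap, which is to maximize over the step-size inside the expectation. With several taps the maximizer depends on the direction of the weight error, and one obtains a dynamic programming operator. Its eigenfunction is an analog of the extremal norms of Barabanov [3] and Protasov [12], and its eigenvalue equation is of the kind studied in risk-sensitive control [2]. The construction in the Appendix adapts the standard one from the theory of extremal norms.

Two further ideas are needed here. The first is a destabilizing rule that uses only observed data and works on the boundary of the region. The second is an angle estimate, which forces the extremal norm to be nearly Euclidean when $a/b$ is small.

## II. THE SET-UP

Let $w^*$ be the true weight vector and $v(k)=w(k)-w^*$. With $e_k=n_k-x(k)^Tv(k)$, (1) becomes

$$v(k+1)=A(\alpha_k,x(k))v(k)+\alpha_kn_kx(k),\qquad A(\alpha,x)=I-\alpha xx^T. \tag{2}$$

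We use the data model of [6].

A1) The $x(k)$ are i.i.d. $N(0,R)$, and $R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

A2) The $n_k$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

A3) The regressors, the noise, and $w(0)$ are mutually independent, and $E|w(0)|^2<\infty$.

After a rotation, $R=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The input is *white* if $\lambda_1=\lambda_d$ and *colored* otherwise. We write $x$ for a generic regressor and $s=|x|^2$.

Let $\mathcal F_k=\sigma(x(j),e_j:j\le k)$. A step-size sequence is prior if each $\alpha_k$ is $\mathcal F_{k-1}$-measurable, and posterior if each $\alpha_k$ is $\mathcal F_k$-measurable. The $\sigma$-field $\mathcal G_k=\sigma(w(0),x(j),n_j:j<k)$ contains $\mathcal F_{k-1}$, determines $v(k)$, and is independent of $(x(k),n_k)$.

For $0\le\mu\le1$, let $\mathcal A_\mu$ consist of the posterior sequences that satisfy

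$$\mu\gamma_k\le\alpha_k\le\gamma_k$$

for some prior sequence $\{\gamma_k\}$. Its stability region $S_\mu$ is the set of pairs $0<a\le b$ such that $\sup_kE|w(k)|^2<\infty$ for every sequence in $\mathcal A_\mu$ with values in $[a,b]$. The regions of [6] are $S_{\rm prior}=S_1$ and $S_{\rm posterior}=S_0$. The fixed step-size threshold $\alpha^*$ is the root in $(0,1/\lambda_1)$ of

$$\sum_{i=1}^d\frac{\alpha^*\lambda_i}{1-\alpha^*\lambda_i}=2. \tag{3}$$

Let $\mathcal V$ be the set of squared seminorms on $\mathbb R^d$. Equivalently, it is the set of nonnegative convex functions with $V(cv)=c^2V(v)$ for all real $c$. Define

$$(T_{a,b}V)(v)=E\max_{\alpha\in[a,b]}V(A(\alpha,x)v). \tag{4}$$

By convexity, the maximum is attained at $a$ or $b$. The operator $T=T_{a,b}$ maps $\mathcal V$ into itself, preserves order, and commutes with positive scalars. Put $V_0(v)=|v|^2$ and

$$M_j=\max_{|v|=1}T^jV_0(v),\qquad \rho(a,b)=\lim_{j\to\infty}M_j^{1/j}. \tag{5}$$

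The limit exists because $M_{j+l}\le M_jM_l$. The following is proved in the Appendix.

**Proposition 1:** The function $\rho$ is continuous, and $\rho\ge b^2\lambda_d^2$. There is a squared norm $V$, called *extremal*, with $TV=\rho V$. For every $j\ge1$,

$$(M_j/K)^{1/j}\le\rho\le M_j^{1/j},\qquad K=\frac{1+b^2\lambda_1(\operatorname{tr}R+2\lambda_1)}{b^2\lambda_d^2}. \tag{6}$$

Since all norms are equivalent, iteration gives a comparison test. For any squared norm $W$, the inequality $TW\le cW$ implies $\rho\le c$, and $TW\ge cW$ implies $\rho\ge c$.

For $0<c\le1$ we have $A(c\alpha,x)=(1-c)I+cA(\alpha,x)$. Hence an extremal $V$ for $[a,b]$ satisfies

$$T_{ca,cb}V\le\big(1-c+c\rho(a,b)\big)V. \tag{7}$$

Also $TV_0(v)-|v|^2\le[b^2(\operatorname{tr}R+2\lambda_1)-2a]\,v^TRv$. Together with Proposition 1, these facts show that for each $r\in(0,1]$ there is a finite $\beta(r)\ge2r/(\operatorname{tr}R+2\lambda_1)$ such that

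$$\rho(rb,b)<1\iff b<\beta(r),\qquad \rho(r\beta(r),\beta(r))=1. \tag{8}$$

The function $\beta$ is nondecreasing, since shrinking the interval cannot increase $T$.

## III. STABILITY REGIONS FOR ARBITRARY FILTER LENGTH

The following results hold for every $d$ and $R$.

**Theorem 1:** The prior region is

$$S_{\rm prior}=\{(a,b):0<a\le b<\alpha^*\},$$

and $\beta(1)=\alpha^*$.

**Theorem 2:** The posterior region is

$$S_{\rm posterior}=\{(a,b):0<a\le b,\ \rho(a,b)<1\}.$$

More generally, for $0\le\mu\le1$,

$$S_\mu=\{(a,b):0<a\le b<\beta(\max\{\mu,a/b\})\}. \tag{9}$$

*Remark 1:* Theorem 1 is the conjecture in [6, Remark 4]. For $d=1$ we have $\rho=E\max_\alpha(1-\alpha x^2)^2$, so Theorem 2 contains [6, Theorem 2].

*Remark 2:* By (6), $j$ applications of $T$ determine $\ln\rho$ to within $(\ln K)/j$. Thus every pair with $\rho\ne1$ is classified at some finite $j$. Pairs with $\rho=1$ are unstable.

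*Proof of Theorem 1:* Let $P=(I-\alpha^*R)^{-1}$ and $W(v)=v^TPv$. By (3), $\operatorname{tr}(RP)=2/\alpha^*$. The Gaussian fourth moment formula gives

$$E\{xx^TPxx^T\}=2RPR+\operatorname{tr}(RP)R=(2/\alpha^*)RP.$$

Consequently, for every $\alpha$,

$$E\{A(\alpha,x)PA(\alpha,x)\}=P-2\alpha(1-\alpha/\alpha^*)RP. \tag{10}$$

The comparison test now gives $\beta(1)=\alpha^*$.

A prior step-size is $\mathcal G_k$-measurable. If $b<\alpha^*$, conditioning on $\mathcal G_k$ and using (10) yields

$$EW(v(k+1))\le[1-2a\lambda_d(1-b/\alpha^*)]\,EW(v(k))+2b^2\sigma^2/\alpha^*.$$

The bracket lies in $(0,1)$, so the weights are MS bounded. If $b\ge\alpha^*$, the constant rule $\alpha_k=b$ increases $EW(v(k))$ by at least $2b^2\sigma^2/\alpha^*$ at each step. □

*Proof of Theorem 2:* It suffices to prove (9). Put $r=\max\{\mu,a/b\}$ and $\rho=\rho(rb,b)$. Let $V=N^2$ be extremal for $[rb,b]$, scaled so that $\nu|v|\le N(v)\le|v|$ for some $\nu>0$. Write $y(k)=A(\alpha_k,x(k))v(k)$.

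*Sufficiency.* Suppose $\rho<1$, and take a sequence in $\mathcal A_\mu$ with values in $[a,b]$. Set $c_k=1$ if $r=a/b$, and $c_k=\min\{\gamma_k/b,1\}$ otherwise. Then $c_k$ is $\mathcal G_k$-measurable, $a/b\le c_k\le1$, and $\alpha_k\in[c_krb,c_kb]$. By (7),

$$E\{V(y(k))\mid\mathcal G_k\}\le qV(v(k)),\qquad q=1-(a/b)(1-\rho)<1.$$

Minkowski's inequality gives

$$\{EV(v(k+1))\}^{1/2}\le\sqrt q\,\{EV(v(k))\}^{1/2}+b\sigma\sqrt{\operatorname{tr}R}.$$

Hence the weights are MS bounded.

*Necessity.* Suppose $\rho\ge1$. The weight error is not observed, so we first estimate it. The vector $\Delta(k)=v(k)-v(0)=\sum_{j<k}\alpha_je_jx(j)$ is $\mathcal F_{k-1}$-measurable. So is

$$\hat v(k)=\Delta(k)-\frac1k\sum_{j<k}R^{-1}x(j)\big[e_j+x(j)^T\Delta(j)\big],\qquad \hat v(0)=0.$$

The bracket equals $n_j-x(j)^Tv(0)$. Therefore

$$\hat v(k)-v(k)=\frac1k\sum_{j<k}\big[(R^{-1}x(j)x(j)^T-I)v(0)-R^{-1}x(j)n_j\big].$$

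The summands are orthogonal in $L^2$, so $E|\hat v(k)-v(k)|^2=O(1/k)$.

Choose $\alpha_k\in\{rb,b\}$ to maximize $V(A(\alpha,x(k))\hat v(k))$, with ties resolved in favor of $b$. This sequence lies in $[a,b]$ and belongs to $\mathcal A_\mu$, with $\gamma_k=b$. Assume, for a contradiction, that it gives MS bounded weights. For $A=A(\alpha,x)$ with $0<\alpha\le b$,

$$|V(Au)-V(Av)|\le(1+b|x|^2)^2|u-v|(|u|+|v|).$$

We apply this twice with $u=\hat v(k)$ and $v=v(k)$, both of which are independent of $x(k)$. The Cauchy–Schwarz inequality and $TV=\rho V$ give

$$EV(y(k))\ge\rho\,EV(v(k))-O(k^{-1/2}). \tag{11}$$

We next show that the noise adds a fixed positive amount. Fix $\eta\in(0,1]$ with $\eta+8b\eta^2\le\nu/2$. Condition on $\mathcal G_k$ and $x(k)$. This fixes $v=v(k)$, $x=x(k)$, $\alpha=\alpha_k$, and $y=y(k)$, and leaves the law of $n_k$ unchanged.

If $v\ne0$, let $u=v/|v|$ and let $g$ support $N$ at $y$. That is, $g^Ty=N(y)$ and $|g^Tz|\le N(z)$ for all $z$. If $v=0$, let $u$ be a fixed unit vector and let $g$ support $N$ at $u$; it then also supports $N$ at $y=0$. In either case $|g|\le1$, and the conditional mean of $V(v(k+1))$ is at least

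$$E(g^Ty+\alpha n_kg^Tx)^2=V(y)+\alpha^2\sigma^2(g^Tx)^2.$$

Suppose $|x-\eta u|\le\eta^2$. For $v\ne0$ we have $\big|y/|v|-u\big|\le4b\eta^2$, and hence $g^Tu\ge\nu-8b\eta^2$. The last inequality also holds for $v=0$. Thus $g^Tx\ge\eta\nu/2$.

The ball $|x-\eta u|\le\eta^2$ has probability at least some $p_0>0$, uniformly over unit vectors $u$. It follows that

$$EV(v(k+1))\ge EV(y(k))+p_0(rb\sigma\eta\nu/2)^2. \tag{12}$$

By (11) and (12), $EV(v(k))\to\infty$, a contradiction. □

### A. An Example

Take any posterior rule with values in $[a,b]$ and deterministic $\alpha_0$, and add the rate limit $\alpha_{k-1}/c\le\alpha_k\le c\alpha_{k-1}$, where $c>1$. The resulting sequence belongs to $\mathcal A_\mu$ with $\mu=c^{-2}$ and $\gamma_k=c\alpha_{k-1}$.

By (9), it is stable whenever $b<\beta(c^{-2})$, however small $a$ is. Since $\rho$ is continuous, $\beta(c^{-2})\to\alpha^*$ as $c\to1$. A sufficiently tight rate limit therefore makes any given $b<\alpha^*$ safe.

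## IV. CLOSED FORM FOR THE POSTERIOR STABILITY REGION

Let $Z_i=s+\lambda_i\chi_2^2$, where the chi-square variable is independent of $x$. Define

$$\begin{aligned}\psi(a,b)&=E\max_{\alpha\in\{a,b\}}(\alpha^2Z_1-2\alpha)\\&=a^2(\operatorname{tr}R+2\lambda_1)-2a+(b^2-a^2)\,E\Big(Z_1-\frac2{a+b}\Big)_+.\end{aligned} \tag{13}$$

The function $b\mapsto\psi(rb,b)/b$ increases continuously and strictly from $-2r$ to $\infty$. Let $\beta_0(r)$ be its zero, so that $\psi(a,b)<0$ exactly when $b<\beta_0(a/b)$. Let $D=\operatorname{tr}R/\lambda_1$ be the effective rank.

**Theorem 3:** For every $d$, $R$, and $r\in(0,1]$, the following hold.

a) $\beta(r)\ge\beta_0(r)$, with equality if and only if the input is white. In particular, for white input,

$$S_{\rm posterior}=\{(a,b):0<a\le b,\ \psi(a,b)<0\}.$$

b) We have

$$\frac{\beta(r)}{\beta_0(r)}\le\min\Big\{3,\ \frac{\lambda_1}{\lambda_d},\ 1+16r^{2/9}\Big\}. \tag{14}$$

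If $D\ge3$, the ratio is also at most $1+2\ln D/(D-1)$.

**Theorem 4:** Fix $R$, and let $m$ be the multiplicity of $\lambda_1$.

a) The lower envelope $\underline a(b)=\inf\{a:(a,b)\in S_{\rm posterior}\}$ is positive for $0<b<\alpha^*$. As $b\to0$,

$$\frac{\underline a(b)}b\sim\kappa\,(\lambda_1b)^{1-m/2}e^{-1/(\lambda_1b)},\qquad \kappa=\frac{\prod_{i>m}(1-\lambda_i/\lambda_1)^{-1/2}}{\Gamma(1+m/2)}. \tag{15}$$

b) If the input is colored, then $\beta(r)/\beta_0(r)-1=r^{1/3+o(1)}$ as $r\to0$.

*Remark 3:* The sufficient condition of [6, Theorem 4a] requires in particular that

$$E\max_\alpha(1-\alpha x_i^2)^2+\pi^{-1}(d-1)(b-a)\lambda_i<1.$$

The first term is at least $1-2a\lambda_i$, so this forces $b/a<1+2\pi/(d-1)$. That condition therefore covers at most a fraction $2\pi/(d-1)$ of the triangle $0<a\le b<\alpha^*$.

In contrast, $Z_1/\operatorname{tr}R\to1$ in $L^2$ as $D\to\infty$. Hence $\psi(rb,b)/b$ at $b=c/\operatorname{tr}R$ tends to $\max\{c-2,cr^2-2r\}$, which is negative for $c<2$. Since $\beta_0\le\beta\le\alpha^*<2/\operatorname{tr}R$, we get $\beta(r)/\alpha^*\to1$ for each $r$. The fraction of the triangle covered by $S_{\rm posterior}$, namely $\int_0^1(\beta(r)/\alpha^*)^2dr$, tends to one.

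The two proofs share some notation. Dividing $R$ by $\lambda_1$ multiplies $\beta$ and $\beta_0$ by $\lambda_1$, so we assume $\lambda_1=1$. Put $\omega=(1,0,\dots,0)^T$, $\xi=x^Tv$, $b_0=\beta_0(r)$, $a_0=rb_0$, and

$$h(u)=\max_{\alpha\in\{a_0,b_0\}}(\alpha^2u-2\alpha).$$

The function $h$ is convex and strictly increasing, and $Eh(Z_1)=0$. A maximizer is $\hat\alpha(u)=b_0$ if $(a_0+b_0)u>2$, and $\hat\alpha(u)=a_0$ otherwise.

Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Together with sign symmetry, this shows that for $f$ of polynomial growth,

$$E\{f(s)xx^T\}=\operatorname{diag}\big(\lambda_iEf(Z_i)\big). \tag{16}$$

The usual energy identity (cf. [1]) is $|A(\alpha,x)v|^2-|v|^2=(\alpha^2s-2\alpha)\xi^2$. With (16), it gives

$$T_{ca_0,cb_0}V_0(v)-|v|^2=c\sum_i\lambda_iv_i^2\,Eh(cZ_i),\qquad c>0. \tag{17}$$

Finally, let $\tau_i=E\hat\alpha(Z_i)$. Since $\hat\alpha$ is nondecreasing and $Eh(Z_1)=0$,

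$$0<\tau_i\le\tau_1,\qquad E\{\hat\alpha(Z_1)^2Z_1\}=2\tau_1. \tag{18}$$

*Proof of Theorem 3a):* If $c<1$, every $Eh(cZ_i)$ is negative, so $\rho(ca_0,cb_0)<1$ by (17). Hence $\beta\ge\beta_0$.

Now take $c=1$. For white input, $TV_0=V_0$, so $\rho=1$ and $\beta=\beta_0$. For colored input, $TV_0\le V_0$, with strict inequality outside the top eigenspace $H\ne\mathbb R^d$ of $R$. For $v\notin H$, this gives $T^2V_0(v)\le TV_0(v)<V_0(v)$. For $0\ne v\in H$, both $A(a_0,x)v$ and $A(b_0,x)v$ lie outside $H$ almost surely, so $T^2V_0(v)<TV_0(v)=V_0(v)$. Thus $M_2<1$, and $\beta>\beta_0$. □

*Proof of Theorem 3b):* By (17), $\beta\le c\beta_0$ whenever $Eh(cZ_d)\ge Eh(Z_1)=0$. This holds for $c=1/\lambda_d$, because then $cZ_d\ge Z_1$. Since $Z_d\ge s$, Proposition 2 in the Appendix shows that it also holds for $c=3$ and, if $D\ge3$, for $c=1+2\ln D/(D-1)$.

The remaining bound rests on the following lemma, whose proof is given afterward.

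**Lemma 1:** Let $r\le1/20$, and let $V$ be extremal for $[r\beta(r),\beta(r)]$. If $p$ is a subgradient of $V$ at $v\ne0$, then the angle $\theta$ between $R^{1/2}v$ and $R^{1/2}p$ satisfies $\theta^3\le10r$.

Write $\beta=(1+\delta)\beta_0$, where we already know that $0\le\delta\le2$. Put $\epsilon=8r^{2/9}$. We must show that $\delta\le2\epsilon$, so we may assume $\epsilon<1$. Then $r<1/20$. Take $V$ as in Lemma 1, so that $TV=V$, and define

$$L(v)=\tfrac12\big(|v_1|+|R^{1/2}v|\big),\qquad W(v)=|v|^2+\epsilon L(v)^2.$$

Scale $V$ so that $V\ge W$ everywhere, with equality at some $v\ne0$. We may suppose that $z=R^{1/2}v$ is a unit vector and $z_1=v_1\ge0$. Put $t=(1-z_1^2)^{1/2}$ and $L=L(v)\in[1/2,1]$.

We first show that $t$ is small. The vector $q=L(\omega+Rv)$ is a subgradient of $L(\cdot)^2$ at $v$. Therefore $p=2v+\epsilon q$ is a subgradient of $W$ at $v$, and hence also of $V$. We have $R^{1/2}p=2z+\epsilon L(\omega+Rz)$, which has length at most $2+2\epsilon L$. The vector $\omega-z_1z$ is orthogonal to $z$ and has length $t$, and

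$$(\omega-z_1z)^TR^{1/2}p=\epsilon L\big[t^2+z_1(1-z^TRz)\big]\ge\epsilon Lt^2.$$

Thus $\sin\theta\ge\epsilon Lt/(2+2\epsilon L)\ge\epsilon t/6$. Lemma 1 gives

$$t^2\le36(10r)^{2/3}/\epsilon^2. \tag{19}$$

Next, use the admissible step $\alpha=(1+\delta)\hat\alpha(s)$ at the point $v$. Since $TV=V\ge W$, with equality at $v$,

$$0\ge EW(v-\alpha\xi x)-W(v)\ge E\{(\alpha^2s-2\alpha)\xi^2\}-\epsilon E\{\alpha\xi\,x^Tq\}.$$

Each $v_iq_i$ is nonnegative, and $\sum_iv_iq_i=2L^2\le2$. Dividing by $1+\delta$ and applying (16) and (18), we obtain

$$0\ge2\tau_1\delta z_1^2-2\sum_{i>1}\tau_iz_i^2-\epsilon\sum_i\lambda_i\tau_iv_iq_i\ge2\tau_1\big[\delta(1-t^2)-t^2-\epsilon\big].$$

Since $\delta\le2$, (19) yields

$$\delta\le3t^2+\epsilon\le\Big(\frac{108\cdot10^{2/3}}{64}+8\Big)r^{2/9}<16r^{2/9}.\qquad\square$$

*Proof of Lemma 1:* Homogeneity gives $p^Tv=2V(v)>0$, so $p\ne0$. Let $X$ and $Y$ be $x^Tv$ and $x^Tp$ scaled to unit variance. Their correlation is $\cos\theta$. The subgradient inequality and $TV=V$ give

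$$0\ge E\max\{-rXY,-XY\}=-r\cos\theta+(1-r)E(-XY)_+.$$

In polar coordinates,

$$E(-XY)_+=\frac2\pi\int_0^\theta\sin u\,\sin(\theta-u)\,du=\frac{\sin\theta-\theta\cos\theta}\pi.$$

Hence $\theta<\pi/2$, and $\theta^3/3\le\tan\theta-\theta\le\pi r/(1-r)\le10r/3$. □

*Proof of Theorem 4a):* We have $Z_1=\chi^2_{m+2}+U$, where $U=\sum_{i>m}x_i^2$ is independent of the first term. The density of $Z_1$ at $u>0$ is therefore

$$\frac{(u/2)^{m/2}e^{-u/2}}{2\Gamma(1+m/2)}\,E\big\{(1-U/u)_+^{m/2}e^{U/2}\big\}.$$

By monotone convergence, the expectation tends to $\prod_{i>m}(1-\lambda_i)^{-1/2}$ as $u\to\infty$. Integrating twice gives $E(Z_1-u)_+\sim2\kappa(u/2)^{m/2}e^{-u/2}$.

The equation $\psi(a_0,b_0)=0$ reads

$$r(2-rb_0EZ_1)=(1-r^2)\,b_0\,E\Big(Z_1-\frac2{(1+r)b_0}\Big)_+.$$

As $r\to0$, it forces $b_0\to0$. With $G(b)=\kappa b^{1-m/2}e^{-1/b}$, it then gives

$$r\sim G((1+r)b_0),\qquad b_0\sim1/\ln(1/r). \tag{20}$$

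By (14), $\beta(r)\sim b_0$ and

$$\frac1{\beta(r)}-\frac1{(1+r)b_0}=O\big(r^{2/9}\ln(1/r)\big)\to0.$$

Hence $r\sim G(\beta(r))$.

By Theorem 2, $r_b:=\underline a(b)/b=\inf\{r:\beta(r)>b\}$. The function $\beta$ is positive and nondecreasing, and it tends to zero at zero. So $r_b>0$, and $r_b\to0$ as $b\to0$. For $r<r_b<r'$ we have $\beta(r)\le b<\beta(r')$. Since $G$ is increasing near zero, letting $r$ and $r'$ approach $r_b$ gives $G(b)\sim r_b$. □

*Proof of Theorem 4b):* Throughout, $r$ is small, and $C$ denotes constants depending only on $R$.

*Upper bound.* Write $\beta=(1+\delta)\beta_0$, and take $V$ as in Lemma 1 with $V(\omega)=1$. Since $R$ is fixed, the lemma bounds the ordinary angle between $v$ and any subgradient $p$ at $v$ by $Cr^{1/3}$. As $p^Tv=2V(v)$, the one-sided derivatives of $\ln V$ along unit-speed great circles are at most $Cr^{1/3}$ in magnitude. Thus $V(u)\ge1-Cr^{1/3}|u-\omega|$ for unit vectors $u$. By homogeneity,

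$$V(\omega-y)\ge|\omega-y|^2-Cr^{1/3}(|y|+|y|^2)\quad\text{for all }y.$$

Take $y=(1+\delta)\hat\alpha(s)x_1x$. From (16), (18), and $\delta\le2$,

$$E|\omega-y|^2=1+2\delta(1+\delta)\tau_1,\qquad E|y|\le3\tau_1\operatorname{tr}R,\qquad E|y|^2\le18\tau_1.$$

Since $EV(\omega-y)\le TV(\omega)=1$, we get $\delta\le Cr^{1/3}$.

*Lower bound.* Fix $\gamma'>\gamma>1/3$, and now set $\epsilon=r^\gamma$ and $\delta=r^{\gamma'}$. Let $Q$ project onto the coordinates $i>m$, and put $W(v)=|v|^2-\epsilon|Qv|^2$. We show that $TW<W$ on the unit sphere for the interval $(1+\delta)[a_0,b_0]$. This gives $\beta/\beta_0-1>r^{\gamma'}$, which suffices because $\gamma'>1/3$ is arbitrary.

For a unit vector $v$, put

$$t=|Qv|,\quad\zeta=x^TQv,\quad\tilde s=(1+\delta)W(x),\quad\tilde\alpha=\hat\alpha(\tilde s),\quad J=(a_0+b_0)\tilde s-2.$$

The step $(1+\delta)\alpha$ changes $W$ by $(1+\delta)F_\alpha$, where

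$$F_\alpha=(\alpha^2\tilde s-2\alpha)\xi^2+2\epsilon\alpha\xi\zeta,\qquad F_{b_0}-F_{a_0}=(b_0-a_0)(J\xi^2+2\epsilon\xi\zeta).$$

We treat the cases $J>-b_0$ and $J\le-b_0$ separately and use $|\xi\zeta|\le ts$. This gives

$$\max\{F_{a_0},F_{b_0}\}\le h(\tilde s)\xi^2+2\epsilon tB+b_0(2\epsilon|\xi\zeta|-b_0\xi^2)_+, \tag{21}$$

where $B=s\,(a_0+b_0\mathbf 1\{J>-b_0\})$.

Because $x_1^2\le s\le|R^{-1/2}x|^2$, we have $E\{s^j\mathbf 1\{s>u\}\}=e^{-(1/2+o(1))u}$ for $j=0,1,2$. Also $\tilde s/s\to1$ uniformly. By (20), each of the quantities

$$E\hat\alpha(s)^2,\qquad E\tilde\alpha^2,\qquad E\{\tilde\alpha^2s^2\},\qquad EB \tag{22}$$

equals $r^{1+o(1)}$.

Consider the first term of (21). Convexity of $h$ gives $h(\tilde s)\le h(s)+\tilde\alpha^2(\delta s-\epsilon x_d^2)$. It also gives

$$Eh(Z_i)=E\{h(Z_i)-h(Z_1)\}\le-2(1-\lambda_i)E\hat\alpha(s)^2.$$

Nondecreasing functions of independent variables are nonnegatively correlated (Harris's inequality [7]). Applied twice to the variables $x_j^2$, this gives $E\{\tilde\alpha^2x_i^2x_d^2\}\ge\lambda_d^2E\tilde\alpha^2$. Cross terms in $\xi^2$ vanish by sign symmetry, so

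$$E\{h(\tilde s)\xi^2\}\le-2\lambda_d(1-\lambda_{m+1})t^2E\hat\alpha(s)^2-\epsilon\lambda_d^2E\tilde\alpha^2+\delta E\{\tilde\alpha^2s^2\}.$$

The last term of (21) is at most $\epsilon^2t^2s\,\mathbf 1\{|\xi|\le2\epsilon|x|/b_0\}$. The density of $x$ is at most $C$ times the standard Gaussian density, under which $x/|x|$ is uniform and independent of $|x|$. The mean of this term is therefore at most $C\epsilon^3t^2/b_0$.

Combining these estimates with (22), we have, uniformly in $v$,

$$\frac{TW(v)-W(v)}{1+\delta}\le-(t^2+\epsilon)r^{1+o(1)}+(\delta+\epsilon t)r^{1+o(1)}+t^2r^{3\gamma+o(1)}.$$

Now $\delta=r^{\gamma'-\gamma}\epsilon$, $\epsilon t\le r^{\gamma/2}(t^2+\epsilon)$, and $3\gamma>1$. Each positive term is thus smaller than the negative term by a fixed power of $r$, and $TW<W$ for small $r$. □

### A. An Example

For $R=I$ and even $d$, we have $Z_1=\chi^2_{d+2}$, and (13) is elementary. All posterior rules with values in $[a,b]$ are stable if and only if

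$$(b^2-a^2)\,e^{-1/(a+b)}\sum_{j=0}^{d/2}\frac{d/2+1-j}{j!\,(a+b)^j}<a\big(1-(d/2+1)a\big).$$

Take $d=16$ and the customary upper limit $b=2/(3\operatorname{tr}R)=1/24$. The boundary is at $a/b\approx9\times10^{-6}$, so the step-size may safely vary by a factor of $10^5$. The sufficient condition of [6] requires $b/a<1.42$.

## V. FURTHER DISCUSSION AND CONCLUSIONS

A single function $\beta$ describes all the stability regions considered here. Dependence of the step-size on past data does not reduce the stable range. What reduces it is the factor by which the current data can move the step-size.

When that factor is large, the closed form (13) is nearly exact for every spectrum. Lemma 1 explains why. A posterior rule can take its large step exactly when the update increases a given norm. A norm that does not grow in mean square under any rule must therefore be close to Euclidean.

The results have three limitations. For colored input, the exact boundary is given through the eigenvalue (5), with the error bounds (6), and not by an elementary formula. The exponent $1/3$ is sharp for each fixed colored $R$, but we do not know whether the uniform exponent $2/9$ in (14) can be raised to $1/3$. Finally, as in [6], the regressors are independent, and the regions describe the worst rule in a class, so a particular algorithm may be stable outside them.

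## APPENDIX

*Proof of Proposition 1:* Let $U=T^{j-1}V_0$. Let $g$ support the seminorm $\sqrt U$ at a maximizer of $U$ on the unit sphere. Then $U(y)\ge(g^Ty)^2$ for all $y$, and $|g|^2\ge M_{j-1}$. Using the fixed step $b$,

$$\begin{aligned}T^jV_0(v)&\ge E\big(g^Tv-b(g^Tx)(x^Tv)\big)^2\ge b^2\operatorname{Var}\{(g^Tx)(x^Tv)\}\\&=b^2\big[(g^TRg)(v^TRv)+(g^TRv)^2\big]\ge b^2\lambda_d^2M_{j-1}|v|^2.\end{aligned}$$

This proves $\rho\ge b^2\lambda_d^2$. We also have $M_j\le M_1M_{j-1}$ and $M_1\le1+b^2\lambda_1(\operatorname{tr}R+2\lambda_1)$. Hence

$$(M_j/K)V_0\le T^jV_0\le M_jV_0,$$

and iterating these inequalities gives (6). Each $M_j$ is continuous in $(a,b)$ by dominated convergence. By (6), $M_j^{1/j}\to\rho$ locally uniformly, so $\rho$ is continuous.

The functions $V_j=\rho^{-j}T^jV_0$ lie between $K^{-1}V_0$ and $KV_0$. Their pointwise upper limit $\bar V$ belongs to $\mathcal V$ and obeys the same bounds. The maximum in (4) is over two endpoints, so the reverse Fatou lemma applied to $TV_j=\rho V_{j+1}$ gives $T\bar V\ge\rho\bar V$.

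The sequence $\rho^{-j}T^j\bar V$ is therefore nondecreasing, and it is bounded by $K^2V_0$. Its limit $V$ is a squared norm, and $TV=\rho V$ by monotone convergence. □

**Proposition 2:** Let $f$ be increasing, convex, and Lipschitz. Then $Ef(Z_1)\le Ef(cs)$ for $c=3$. If $D\ge3$, the same holds for $c=1+2\ln D/(D-1)$.

*Proof:* We may take $\lambda_1=1$. Write $s=s'+\chi_1^2$ and $Z_1=s'+\chi_3^2$, with independent summands and $Es'=D-1$. The variable $Z_1$ is the average of three variables, each distributed as $s'+3\chi_1^2\le3s$. Convexity gives the first claim.

For the second claim, put $\eta=3/D\le1$ and $\ell=2\ln D$, and let $p_j$ be the $\chi_j^2$ density. Then $e^{-\ell}=\eta^2/9$ and $\eta\ell\le6/e$. For $u>0$ and $y=\eta u$,

$$\begin{aligned}\Big[\frac{(1+\eta)\,p_3((1+\eta)u+\ell)}{p_1(u)}\Big]^2&=(1+\eta)^2u\big((1+\eta)u+\ell\big)e^{-\eta u-\ell}\\&\le\frac49\,y(2y+\eta\ell)e^{-y}\le\frac{56}{9e^2}<1.\end{aligned}$$

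Integrating over tails shows that $\chi_3^2$ is stochastically smaller than $(1+\eta)\chi_1^2+\ell$. For $D\ge3$ we have $1+\eta\le c$. Also $s'+\ell=c^{-1}(cs')+(1-c^{-1})E(cs')$. Convexity and Jensen's inequality, applied conditionally on $\chi_1^2$, give

$$Ef(Z_1)\le Ef(s'+\ell+c\chi_1^2)\le Ef(cs'+c\chi_1^2)=Ef(cs).\qquad\square$$
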